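# Random Max-2SAT above threshold: optimal finite-step RSB solutions are free of long-range frustration but never exact, while local rules reach the ground-state energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the maximal 2-satisfiability problem on uniformly random formulas with $\alpha$ clauses per variable. For every $\alpha>1$ and every $k$, we prove that the best $k$-step replica-symmetry-broken solution at zero temperature, with real-valued fields allowed, has no residual long-range frustration. We also prove that its energy is strictly below the true ground-state energy. Long-range frustration is therefore not necessary for such a solution to fail. Finally, for every $\alpha>0$ and $\varepsilon>0$, we show that a randomized rule of finite range comes within $\varepsilon$ of the ground-state energy per variable, with high probability. The rule is obtained from a fixed-point theorem and is not explicit.

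---

The zero-temperature cavity method describes a finite-connectivity spin glass by a hierarchy of macroscopic states [1]. In practice the hierarchy is cut after a few steps of replica-symmetry breaking (RSB), and one needs to know when the cut is harmless. Zhou, Ma and Zhou [2], building on Ref. [3], proposed a percolation test. Within a state, fixing an unfrozen spin may force other unfrozen spins. If the forcing can propagate indefinitely, the solution has residual long-range frustration.

Their simulations detected such frustration in the one-step (1RSB) solution for vertex cover, but not in that for maximal 2-satisfiability (Max-2SAT) at $\alpha=10$ and $20$. They suggested that 1RSB might suffice when frustration is absent, and asked whether frustration is necessary for its breakdown.

The cavity predictions are rigorous bounds [4,5], and Panchenko proved that they become exact as the number of steps grows [6]. One step is known to fail for regular MAX-NAE-SAT with long clauses at high density [7], and for vertex cover on regular graphs of degree 3 to 19; from degree 20 on it is exact [8]. The Sherrington–Kirkpatrick (SK) model needs infinitely many steps [9], and its order parameter has no gaps [10]. Gapless solutions underlie message-passing algorithms for that model and for sparse problems in the limit of large degree [11,12]. As far as we know, neither conclusion has been published for Max-2SAT at general finite density.

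Our formula has $N$ variables and a Poisson number of clauses with mean $\alpha N$. Each clause contains two independent uniform literals. The minimum number of violated clauses, divided by $N$, converges in mean and in probability to a constant $e=e(\alpha)$ [13]. Let $e_k\le e$ be the best $k$-step prediction, defined below.

**Theorem 1.** *Let $\alpha>1$ and $k\ge0$. The value $e_k$ is attained. Every solution attaining it is a fixed point of the cavity equations and has no residual long-range frustration. Nevertheless $e_k<e$.*

A *local rule* gives each variable an independent random label. It computes the value of a variable from its labelled neighbourhood of a fixed radius.

**Theorem 2.** *For every $\alpha>0$ and $\varepsilon>0$, some local rule violates at most $(e+\varepsilon)N$ clauses with probability tending to one.*

Both proofs rest on the sign of a fourth derivative, which we obtain by reflection positivity [14]. Its analogue for the SK model is the shape of the stability function on a gap [10]. A related second-order convexity for Ising spins appears in Ref. [15]. We also borrow the potential-function analysis of density evolution [16] and the vertex-minus-edge entropy of Ref. [17].

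*Trials and marks.*—A *trial* is a probability space with $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_k$, *levels* $0=m_0\le\dots\le m_k$, and an $\mathcal F_k$-measurable *message*. Step $i$ reveals $\mathcal F_i$. In a mixture of trials, the choice of trial is revealed at step 0.

Let $X$ be a bounded function of the messages of finitely many independent trials. List all their steps in order of level, and integrate them out backwards, starting from $X$:
$$X_{i-1}=\frac1{m_i}\log \mathbb E\big[e^{m_iX_i}\,\big|\,\mathcal F_{i-1}\big],\qquad W=\exp\sum_i m_i(X_i-X_{i-1}).\tag{1}$$
At level zero the first formula means conditional expectation. The order of steps of equal level is irrelevant. We write $\langle X\rangle$ for the final constant, $Q$ for the law with density $W$, and $W_{\mathcal G}=\mathbb E[W|\mathcal G]$.

Let $X(t)$ be the value once the steps of level greater than $t$ are integrated out. Summation by parts gives
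$$\mathbb E[W\mid\text{steps of level}\le m]=\exp\Big(mX(m)-\int_0^mX(t)\,dt\Big).\tag{2}$$
Suppose $X=Y+Y'+\tilde X$, where $Y$ and $Y'$ depend on disjoint groups of trials. Backward induction gives
$$\langle X\rangle=\langle Y\rangle+\langle Y'\rangle+\langle\tilde X\rangle,\qquad W=W^YW^{Y'}W^{\tilde X},\tag{3}$$
where $\tilde X$ is treated after reweighting the groups by $W^Y$ and $W^{Y'}$.

Let $z_k$ be the message and $z_j=\mathrm{Law}(z_{j+1}|\mathcal F_j)$. The law of $z_0$ is the *nested law* of the trial. A trial enters these computations only through its levels and nested law. For messages in a compact space, nested laws form a compact convex set.

At zero temperature the message is the cost $u=(Jx)_+$ of making a literal true. Here $x\in[-1,1]$ is a field and $J$ is an independent uniform sign revealed at step 0. An *edge* has two independent inputs. A *vertex* has $d$ inputs, where $d$ is Poisson with mean $c=2\alpha$, and input $a$ lies on a uniform side $J_a=\pm$. These data are revealed at level zero. With $U_\pm$ the sums of the inputs on the two sides, put
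$$X^e=-\min(u,u'),\qquad X^v=-\min(U_+,U_-),\qquad \mathcal P=\langle X^v\rangle-\alpha\langle X^e\rangle.\tag{4}$$
We define $e_k$ as the supremum of $-\mathcal P$ over trials with $k$ steps after step 0. Then $e_k\le e$ and $e_k\to e$ [4–6]. Solutions with integer fields are included, so Theorem 1 shows that they also fail.

The *output* $T\tau$ of a trial $\tau$ is the product space of the inputs of a vertex, under the law $Q$. Its step $i$ reveals step $i$ of every input. Its message is $\min(1,(U_--U_+)_+)$ for a literal on side $+$, and the mirror image for side $-$, the side being uniform. Adding one input to a vertex adds to $X^v$ the function $X^e$ of that input and the output of the others.

To define frustration, allow messages with $u=0$ to carry a *mark*. An output literal is marked if $U_+=U_-$ and some input on the opposite side is marked. Indeed, making this unfrozen literal true forces the marked one. A marking is *self-consistent* if the marked trial and its marked output have the same nested law. As in the percolation test of Refs. [2,3], *residual long-range frustration* means that some self-consistent marking has marks with positive probability.

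For Theorem 2 we need a positive-temperature version. The message is now a literal value $s=\pm1$, all levels lie in $[0,1]$, and $m_k=1$. With $\psi(s,s')=\mathbf 1\{s=s'=-1\}$, put
$$X^e=-\beta\psi(s,s'),\qquad X^v=\beta h\sigma-\beta\sum_a\psi(J_a\sigma,s_a).$$
The spin $\sigma$ is uniform and is revealed at level 1. The field $h=h_1-h_2$ is revealed at level zero, with $h_1,h_2$ independent and uniform on $[0,\gamma]$, where $\gamma=\beta^{-1/2}$. The output message is $J\sigma$.

Let $Z$ be the partition function of the formula at inverse temperature $\beta$, with independent fields distributed as $h$. If the nested law is invariant under $s\mapsto-s$, the bound of Ref. [5] reads
$$N^{-1}\mathbb E\log Z\le\log2+\mathcal P.\tag{5}$$

*Reflection analysis.*—This section applies to both versions. A *channel* $a$ is a trial together with a $\sigma$-field $\mathcal G\subset\mathcal F_k$. The *information* of a $\sigma$-field is $\mathbb E[W_{\mathcal G}\log W_{\mathcal G}]$.

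Let $I(a,b)$ be the information of two channels on an edge, extended bilinearly to signed mixtures. Let $V(a)$ be the information of a vertex whose inputs are copies of $a$, with the level-zero data of the vertex included. Let $Ta$ be the output trial with that $\sigma$-field.

An *increment* is a difference $a_1-a_0$ of channels on one trial with $\mathcal G_0\subset\mathcal G_1$. For increments $v,w$ we have $I(a,v)\ge0$ by Jensen's inequality. Also $I(v,w)\ge0$, since it is a conditional mutual information under $Q$.

By Eq. (3), the information of a vertex with an extra input $b$ is $I(Ta,b)$ plus a term independent of the $\sigma$-field of $b$. Hence
$$V'(a)[v]=c\,I(Ta,v),\qquad V''(a)[v,w]=c\,I(T'(a)w,v).\tag{6}$$
Here $T'(a)w$ is $c$ times a mixture of increments, obtained by giving the vertex one extra input $w$. Thus $T'(a)$ is symmetric for $I$, and $V$ is convex along increments.

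A channel has *level $m$* if its $\sigma$-field contains all steps of level less than $m$ and is contained in those of level at most $m$. We take $m>0$, and $m<1$ at positive temperature.

**Lemma 1.** *(i) For an edge, $-X(t)$ is a positive semidefinite kernel. So is $K(\tau,\tau')=-\langle X^e\rangle$.*

*(ii) $I$ is positive semidefinite on the span of the increments between channels of level $m$.*

*(iii) If $a$ and $a+w$ have level $m$ and $w$ is an increment, then $\lambda\mapsto V(a+\lambda w)$ has nonnegative fourth derivative on $[0,1]$.*

*Proof.* Call $X$ *admissible* if $1-e^{mX}$ is a positive semidefinite kernel for every $m>0$ up to the largest level. One example is $-\kappa$, where
$$\kappa(x,x')=\min(x_+,x'_+)+\min(x_-,x'_-).$$
Indeed, $1-e^{-m\kappa}$ is again a sum of two minimum kernels. For levels at most 1, another example is $\log(1-tt')$ with $|t|,|t'|<1$, because $1-(1-G)^p$ has nonnegative Taylor coefficients for $0<p\le1$. Both edge functions have one of these forms.

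Integrating the steps of level $m$ averages $1-e^{mX}$ independently in its two arguments. The result is a positive semidefinite kernel $G$ with $|G|<1$. The same Taylor series shows that admissibility persists for lower levels. The series of $-\log(1-G)$ then proves (i).

For two channels of level $m$, Eq. (2) gives $W_{\mathcal G}=\Gamma(1-G)$, where
$$\Gamma=\exp\Big(-\int_0^mX(t)\,dt\Big),\qquad G=\mathbb E[1-e^{mX(m)}\mid\mathcal G].$$
Both $G$ and $\Gamma-1$ are positive semidefinite. The information equals
$$\mathbb E[W\log\Gamma]-\mathbb E[\Gamma G]+\sum_{r\ge2}\frac{\mathbb E[\Gamma G^r]}{r(r-1)}.\tag{7}$$
The first two terms do not depend on which $\sigma$-fields of level $m$ are chosen. This proves (ii).

For (iii), split the inputs into two independent Poisson halves $A$ and $B$, and reverse the sides in $B$. At zero temperature let $A_\pm$ be the sums on the two sides of $A$, and put $H_A=A_+-A_-$. Then
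$$X^v=Y(A)+Y(B)-\kappa(H_A,H_B),\qquad Y(A)=-\min(A_+,A_-).$$
At positive temperature, assign $h_1$ to $A$ and $h_2$ to $B$. Let $A_\pm$ be the Boltzmann weight that $A$ gives to $\sigma=\pm1$. After averaging over $\sigma$,
$$X^v=Y(A)+Y(B)+\log(1-t_At_B),\qquad Y(A)=\log\frac{A_++A_-}2,\quad t_A=\frac{A_+-A_-}{A_++A_-}.$$
In both cases the halves are identically distributed and the coupling is admissible.

Use the channel $a+\lambda w$ in $A$ and $a+\lambda'w$ in $B$. By Poisson superposition, the information is $V(a+\frac{\lambda+\lambda'}2w)$. By Eq. (3), it is also a function of $\lambda$, plus a function of $\lambda'$, plus the expression (7) for the reweighted halves. Differentiate twice in each parameter:
$$\frac1{16}\frac{d^4}{d\lambda^4}V(a+\lambda w)=\sum_{r\ge2}\frac1{r(r-1)}\iint\Gamma G^r\,d\mu_\lambda\,d\mu_\lambda\ \ge0.\tag{8}$$
Here $\mu_\lambda$ is the second derivative of the reweighted law of a half with its revealed data. All integrands are bounded by $e^{C(d+1)}$, so the Poisson sums may be differentiated. ∎

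We shall combine part (iii) with the following identity, obtained by integration by parts:
$$f(1)-f(0)=\tfrac23f'(0)+\tfrac13f'(1)+\tfrac16f''(0)-\tfrac16\int_0^1\lambda(1-\lambda)^2f''''(\lambda)\,d\lambda.\tag{9}$$

*The finite-step solutions.*—We prove Theorem 1 in five steps.

**1. Attainment.** Let $y$ be the last level. The quantity $e^{-y\min(U,U')}$ is within a factor two of $e^{-yU}+e^{-yU'}$. Therefore replacing $x$ by
$$y^{-1}\log\frac{\mathbb E[e^{-yx_-}|\mathcal F_{k-1}]}{\mathbb E[e^{-yx_+}|\mathcal F_{k-1}]}$$
changes $\mathcal P$ by $O(1/y)$. Along an optimizing sequence we may thus remove every step whose level diverges. Continuity and compactness give an optimal trial $\tau$. In what follows, steps of equal level are merged.

**2. The cavity equation.** By Eq. (3), the derivative of $\mathcal P$ at $\tau$ towards a trial $\rho$ is $cK(\tau-T\tau,\rho-\tau)$. Taking $\rho=T\tau$ and using Lemma 1(i) gives $K(\tau-T\tau,\tau-T\tau)=0$.

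This forces equality of the nested laws. The minimum kernel separates the laws of $u$. Suppose the kernel used at one step separates laws. The next kernel is a power series in its average, with all coefficients of positive degree strictly positive. It therefore determines all moments of the corresponding mean embedding, and hence separates laws in turn. So $T\tau=\tau$, and all first derivatives of $\mathcal P$ at $\tau$ vanish.

**3. No frustration.** Take a self-consistent marking, and let $\tau^\epsilon$ replace each marked message by $\epsilon>0$. The mixture $\frac12\tau+\frac12\tau^\epsilon$ has the required form $(Jx)_+$. To see this, view the trial as an output, choose one of its two literals at step 0, and shift the zero field against that literal when it is marked.

By optimality, the second derivative of $\mathcal P$ towards $\tau^\epsilon$ is nonnegative. We compute it from
$$\langle X+\xi\rangle=\langle X\rangle+Q(\xi)+O(\|\xi\|_\infty^2).$$
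The mixed difference of $X^v$ in two marked inputs is $-\epsilon$ if they lie on opposite sides and $U_+=U_-$. Otherwise it vanishes, except on the event $0<|U_+-U_-|<2\epsilon$, where it is $O(\epsilon)$.

Let $n_\pm$ count the marked inputs on each side, and write $Q_v,Q_e$ for the reweighted vertex and edge laws. Dividing by $\epsilon$ and letting $\epsilon\to0$ gives
$$Q_v(n_+n_-;\,U_+=U_-)\le\alpha\,Q_e(\text{both marked}).$$
On the other hand, self-consistency and Eq. (3) give
$$2\alpha\,Q_e(\text{both marked})=Q_v\big(n_+\mathbf 1\{n_-\ge1\}+n_-\mathbf 1\{n_+\ge1\};\,U_+=U_-\big).$$
Together these exclude the event $\{n_+=2,\ n_-=1,\ U_+=U_-\}$. If marks occurred with positive probability, this event would occur at vertices with three marked inputs. Hence there are no marks.

**4. An exact trial has no nontrivial last step.** Suppose $e_k=e$. Then $\tau$ minimizes $\mathcal P$ among trials of all depths. Delete final steps that reveal nothing about $u$. Suppose a step of positive level remains, and renumber so that the last is step $k$, with level $y$.

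Let $a$ and $a+w$ be the channels $\mathcal F_{k-1}$ and $\mathcal F_k$, and put
$$F(\lambda)=V(a+\lambda w)-\alpha I(a+\lambda w,a+\lambda w).$$
Lower the last level to $y-\epsilon$ with probability $\lambda$, independently in each input. By Eq. (1), this changes $\mathcal P$ by $-\epsilon y^{-2}[F(\lambda)-F(0)]+o(\epsilon)$. Hence $F(\lambda)\le F(0)$. Raising the last level in every input gives $F(1)\ge F(0)$.

Equation (6) and $T\tau=\tau$ give $F'(0)=F'(1)=0$, and therefore $F''(0)\le0$. By Eqs. (8) and (9), the fourth derivative of $V$ vanishes identically. Since $\Gamma-1$ is positive semidefinite,
$$\iint G^r\,d\mu_\lambda\,d\mu_\lambda=0\qquad(r\ge2).$$

Let $p$ be the reweighted conditional law of $H_A$ given the revealed data. The kernel $G$ is the inner product of the tail functions $p(H>x)$ and $p(H<-x)$ in $L^2(ye^{-yx}dx)$ on $x>0$. So $\mu_\lambda$ annihilates every product of two or more tail probabilities. It also annihilates constants and single tail probabilities, whose means do not depend on $\lambda$. Hence the image of $\mu_\lambda$ under $p$ is zero.

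Now test this image with $\Psi(p)=p(e^{-yH_+})^2/p(e^{-yH_-})$. Put $\zeta_a=\mathbb E[e^{-yu_a}|\mathcal G_a]$. By Eq. (2), the weight of the half multiplied by $\Psi$ is a positive $\mathcal F_{k-1}$-measurable factor times
$$\prod_{J_a=+}\zeta_a^{2}\prod_{J_a=-}\zeta_a^{-1}.$$
Given $\mathcal F_{k-1}$, the expectation of this product is a product of positive affine functions of $\lambda$. By Jensen's inequality their slopes are nonnegative, and they are positive for inputs not yet determined. Two such inputs occur with positive probability. So the second derivative is positive, a contradiction.

**5. An exact trial cannot have only step 0.** In the remaining case, $u$ has the law of $\min(1,H_+)$, where $H=U_+-U_-$. Put $p=\mathbb P(u>0)$. Messages equal to 1 with small probability $t$, and 0 otherwise, give $-\mathcal P=(\alpha^2-\alpha)t^2+O(t^3)>0$. Thus $p>0$. Also
$$2p=\mathbb P(H\ne0)\le1-e^{-2\alpha p}<1.$$

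Let $\pi$ be a finite measure on intervals $\mathcal I\subset[0,1]$ whose endpoint distributions are bounded by a multiple of the law of $u$. With probability $t\,\pi(d\mathcal I)$, let step 0 reveal only that $u$ is a fair choice between the endpoints of $\mathcal I$. Adjust the remaining mass so that the law of $u$ is unchanged. For small $t$ this is an allowed trial, because $p<1/2$.

Reveal the choice at a level $y\downarrow0$. Optimality requires
$$\mathbb E\operatorname{Var}(X^v|\mathcal F_0)-\alpha\,\mathbb E\operatorname{Var}(X^e|\mathcal F_0)\ge0.$$
The term of order $t$ vanishes by the cavity equation. For a function of two fair bits, the variance with both hidden, minus the two mean variances with one hidden, is minus the square of one quarter of its mixed difference. The term of order $t^2$ therefore gives
$$\alpha\,\mathbb E\iint\Big(|(H+\mathcal I)\cap\mathcal I'|^2+|(H+\mathcal I)\cap(-\mathcal I')|^2\Big)d\pi\,d\pi\le\iint|\mathcal I\cap\mathcal I'|^2\,d\pi\,d\pi.\tag{10}$$

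The support of $H$ is a closed subgroup of $\mathbb R$. It contains 1, since $H$ is unbounded and so $u$ has an atom at 1. If the support is a lattice, let $\pi$ count its cells in $[0,1]$. If it is $\mathbb R$, weak approximation extends Eq. (10) to every $\pi$. We then take uniformly placed intervals whose length tends to zero. In both cases, using the symmetry of $H$,
$$\alpha\,\mathbb E\,|(H+[0,1])\cap[-1,1]|=\alpha\,\mathbb E(1-|H|/2)_+\le1.\tag{11}$$

The number $n$ of nonzero inputs is Poisson with mean $2\alpha p$. Flip their signs one at a time. This gives $n+1$ identically distributed values, passing from $H$ to $-H$ in steps of size at most 2. The sum of $(1-|\cdot|/2)_+$ over these values is at least 1. Thus $\mathbb E[(1-|H|/2)_+\mid n]\ge1/(n+1)$, and for $n=2$ it is even at least $1/2$. Consequently
$$\alpha\,\mathbb E(1-|H|/2)_+>\frac{1-e^{-2\alpha p}}{2p}\ge1,$$
contradicting Eq. (11). This proves Theorem 1. ∎

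*A cavity solution without avalanches.*—We now use the positive-temperature version. Fix $\beta>1$ and $0<\delta<1/2$, and let $k\to\infty$. Put $m_j=j/k$, $L=\lfloor\sqrt k\rfloor$ and $\ell=k-3L$. Constants $C$ depend only on $\alpha$ and $\beta$. We shall need to move levels within $[0,1]$, including $m_0$.

**Lemma 2.** *Let $|X|\le b$ with $b\ge1$. Then $|\log W|\le2b$. Along any finite filtration, every sub-sum of the terms $\log(W_{\mathcal G_i}/W_{\mathcal G_{i-1}})$ has $L^2$ norm at most $e^{Cb}$.*

*Suppose the levels move by at most $\epsilon$, keeping their order within each trial. Then $W$ changes by at most $e^{Cb}\epsilon$ in $L^2$. The same bound holds for every information, and for every sub-sum of information increments along a filtration.*

*Proof.* The first bound follows from Eq. (2). Both $X_i$ and $\log W_{\mathcal G_i}$ are bounded supermartingales. By Doob's decomposition, their transforms by bounded coefficients are bounded in $L^2$.

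Move the levels linearly. At crossings the order is irrelevant. Between crossings,
$$\dot X_{i-1}=Q(\dot X_i|\mathcal F_{i-1})+\dot m_i\kappa_i,\qquad0\le\kappa_i\le e^{Cb}\operatorname{Var}(X_i|\mathcal F_{i-1}),$$
where $m_i^2\kappa_i$ is the conditional relative entropy of step $i$. Hence $|\dot X_i|\le e^{Cb}\epsilon$. The derivative of $\log W$ is
$$\sum_i\dot m_i(X_i-X_{i-1})+\sum_im_i(\dot X_i-\dot X_{i-1}).$$
The first sum is a supermartingale transform. The second is bounded by summation by parts.

Finally, a sub-sum of information increments equals $\mathbb E[W\Lambda_W]$, where $\Lambda_W$ is the corresponding sub-sum of logarithms. Gibbs' inequality gives $\mathbb E[W\Lambda_W]\ge\mathbb E[W\Lambda_{W'}]$. Apply this in both directions and use Cauchy–Schwarz. ∎

Define two operations on trials with levels $j/k$.

- The *delay* $D$ reveals nothing at step 0, reveals $\mathcal F_{j-1}$ at step $0<j<k$, and reveals everything at step $k$.
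- The *advance* $A$ chooses $r$ uniformly in $\{1,\dots,L\}$ at step 0 and reveals $\mathcal F_{\min(j+r,k)}$ at step $j$.

By backward induction, $T$, $D$ and $A$ are continuous on nested laws. They preserve invariance under $s\mapsto-s$. Schauder's theorem gives an invariant solution of
$$\nu=(1-\delta)DT\nu+\delta A\nu.\tag{12}$$
The delay will let a vertex compute its output from messages already received. The advance will guarantee stability.

Write
$$a_j=(\nu,\mathcal F_j),\qquad\Delta_j=a_{j+1}-a_j,\qquad\bar a_j=\frac1L\sum_{r=1}^La_{j+r}.$$
Write $a\simeq a'$ if $I(a-a',b)=o(1)$ uniformly over channels $b$. The operations $D$ and $A$ move levels by $o(1)$. So Lemma 2 gives, uniformly for $0\le i<l\le\ell+L$, $j\le\ell+L$ and $p\in\{0,1\}$,
$$(1-\delta)Ta_j\simeq a_{j+1}-\delta\bar a_{j+1},\tag{13}$$
$$\sum_{j=i}^{l-1}I\big((1-\delta)Ta_{j+p}-a_{j+p+1}+\delta\bar a_{j+p+1},\,\Delta_j\big)=o(1).\tag{14}$$

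By Eq. (2) and Lemma 1(i), the edge weight is a difference of two bounded positive semidefinite kernels. It can therefore be written $\langle\phi,\Theta\phi'\rangle$ in a Hilbert space, with $\|\phi\|\le C$ and $\Theta$ an isometry. Put
$$M_j=\mathbb E_\nu[\phi|\mathcal F_j],\qquad q_j=\mathbb E\|M_{j+1}-M_j\|^2.$$
Then $\sum_jq_j\le C$. Taylor expansion to second order in each argument gives
$$I(\Delta_i,\Delta_j)\le Cq_iq_j.\tag{15}$$
Moreover, replacing one input $a_i$ by $a_l$ changes an edge information by at most $C(\sum_{i\le j<l}q_j)^{1/2}$. By Eq. (3), the same holds at a vertex, with constant $e^{C(d+1)}$.

**Lemma 3.** *Put $F_j=V(a_j)-\alpha I(a_j,a_j)$. Then*
$$\sum_{j<\ell}I(\Delta_j,\Delta_j)=o(1),\qquad\max_{j\le\ell}|F_j|\le C\delta+o(1).$$

*Proof.* We first show that $I(\Delta_{j_0},\Delta_{j_0})=o(1)$ uniformly for $j_0\le\ell$. For $j_0\le L$, it is at most $I(a_{j_0+1},a_{j_0+1})\le2\beta m_{j_0+1}=o(1)$.

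Otherwise fix a small $\eta>0$. By the pigeonhole principle, there are indices
$$j_0-\eta L\le i'<i\le j_0<l\le j_0+\eta L$$
such that
$$i-i'\ge\eta^2L/4,\qquad\sum_{i'\le j<i}q_j\le C\eta,\qquad q_{i'},q_i,q_l=o(1).$$
At these three indices, Eq. (13) becomes $(1-\delta)Ta_j\simeq a_j-\delta\bar a_j$.

Put $v=a_i-a_{i'}$, $w=a_l-a_i$ and
$$f(\lambda)=\frac{1-\delta}cV(a_i+\lambda w)-\lambda I(a_i-\delta\bar a_l,w)-\frac{\lambda^2}2I(w,w).$$
The signed mixture $\bar a_l-\bar a_i$ has total mass at most $4\eta$. So Eq. (6) gives $|f'(0)|+|f'(1)|\le C\eta+o(1)$.

Next use convexity of $V$ along each $\Delta_j$, and Eq. (14) with $p=0$. Since $\bar a_l-\bar a_{j+1}$ is a mixture of increments for $j<l$, we obtain
$$f(1)-f(0)\ge\tfrac12\sum_{i\le j<l}I(\Delta_j,\Delta_j)-o(1).\tag{16}$$

Now move all steps from $j_0-L$ to $j_0+2L$ to the common level $j_0/k$. By Lemma 2, the preceding estimates survive with errors $o(1)$. Lemma 1 now applies, and gives $f''''\ge0$.

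It remains to bound $f''(0)$. Let
$$\mathcal L=(1-\delta)\int_0^1T'(a_{i'}+\lambda v)\,d\lambda.$$
Subtracting the cavity relations at $i$ and $i'$ gives
$$v-\mathcal Lv\simeq\delta(\bar a_i-\bar a_{i'})=\frac\delta L\sum_{j=i'+1}^i(a_{j+L}-a_j).$$
The right side is $\theta w$ plus a nonnegative combination of increments, with $\theta\ge\delta\eta^2/4$.

Put $x_n=I(w,\mathcal L^nw)$ and $y_n=I(v,\mathcal L^nw)$. Both are nonnegative. By symmetry of $\mathcal L$, for each fixed $n$,
$$y_n-y_{n+1}\ge\theta x_n-o(1).$$
Hence $x_n\le C/\theta+o(1)$. Lemma 1(ii) gives $x_n^2\le x_0x_{2n}$, so $x_1\le x_0^{1-1/n}x_n^{1/n}$ whenever $n$ is a power of two. Letting $n\to\infty$ after $k\to\infty$ yields $x_1\le x_0+o(1)$.

Replacing the side inputs $a_{i'}+\lambda v$ in $x_1$ by $a_i$ costs at most $C\sqrt\eta+o(1)$. Thus $f''(0)\le C\sqrt\eta+o(1)$. Equations (9) and (16) give
$$I(\Delta_{j_0},\Delta_{j_0})\le C\sqrt\eta+o(1).$$
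Since $\eta$ is arbitrary, the claim follows.

Moving two adjacent steps to one level and applying Cauchy–Schwarz also gives $\max_{j<\ell}I(\Delta_{j+1},\Delta_j)=o(1)$. By Eq. (15), for $p=0,1$,
$$\sum_{j<\ell}I(\Delta_{j+p},\Delta_j)\le C\max_{j<\ell}I(\Delta_{j+p},\Delta_j)^{1/2}\sum_j\sqrt{q_{j+p}q_j}=o(1).$$

Finally, $[V(a_{j+1})-V(a_j)]/c$ lies between $I(Ta_j,\Delta_j)$ and $I(Ta_{j+1},\Delta_j)$. For each $r$, the sum $\sum_jI(a_{j+r},\Delta_j)$ is a sub-sum of information increments, so it is bounded by $C$. Equation (14) therefore gives, for $l\le\ell$,
$$V(a_l)/c=\sum_{j<l}I(a_{j+1},\Delta_j)+O(\delta)+o(1)=\tfrac12I(a_l,a_l)+O(\delta)+o(1).\qquad∎$$

*The local rule.*—Call a quantity *small* if it tends to zero when first $k\to\infty$ and then $\delta\to0$, with $\beta$ fixed. We construct the rule on the Poisson tree, which is the local limit of the formula. In rounds $j=0,\dots,\ell$, the two ends of each clause exchange values of the nested variables $z_j$.

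**1. The target laws.** Let $Q_e,Q_v$ be the reweighted laws for $\nu$. Choose an input of a vertex under $Q_v$, with size bias. Let $Q_*$ be the joint law of this input and the delayed output of the other inputs. By Eq. (3), $Q_*$ is the edge law for $(\nu,T\nu)$, with the second trial delayed afterwards.

Equation (12), Lemma 2 and Cauchy–Schwarz give
$$|Q_*(g)-Q_e(g)|\le(C\sqrt\delta+o(1))\,\|g\|_{L^2(\nu\otimes\nu)}\tag{17}$$
for every function $g$ of the two nested processes.

**2. An edge strategy.** A *strategy* sends $z_j$ according to a law that depends on the values exchanged in earlier rounds. Write $W_{i,j}$ for the edge weight conditioned on steps $i$ and $j$ of the two sides. Let $S$ be the strategy whose density with respect to $\nu$, through round $j$, is
$$S_j(z\|z')=\prod_{i=1}^j\frac{W_{i,i-1}}{W_{i-1,i-1}}.$$
Lemma 2 gives $\|\log S_\ell\|_2\le C$. Moreover,
$$Q_e(\log S_\ell)=\sum_{j<\ell}I(\Delta_j,a_j)=\tfrac12I(a_\ell,a_\ell)-\tfrac12\sum_{j<\ell}I(\Delta_j,\Delta_j).$$
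Let $SS$ be the transcript law when two copies of $S$ interact. The relative entropy of $Q_e$, restricted to these rounds, with respect to $SS$ is $\sum_{j<\ell}I(\Delta_j,\Delta_j)=o(1)$.

Call a vertex *honest* if on each edge it sends the nested variables of $DT\nu$, computed from its other inputs. Thanks to the delay, this uses only earlier rounds. Let an honest vertex face independent copies of $S$. The relative entropy of $Q_v$, through round $\ell$, with respect to the resulting law is
$$V(a_\ell)-c\,Q_*(\log S_\ell).$$
This is small by Eq. (17) and Lemma 3.

Let $\tilde S$ be the strategy that an honest vertex presents on one edge, when it faces $S$ on a Poisson number of further edges. It has densities $\tilde S_j$ with respect to $\nu$, since $DT\nu\le2\nu$. By Pinsker's inequality and Eq. (17), the total variation distance $\eta$ between $\tilde SS$ and $SS$ is small.

**3. Exact consistency.** We must prevent this error from growing along the tree. Put $\epsilon=\sqrt\eta$. Each vertex *quits* at the start with probability $\epsilon$. Otherwise it behaves honestly, but quits before round $j$ if its honest messages would give $(1-\epsilon)\tilde S_j>S_j$ on some edge.

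Let $S_j^\circ$ be the density, on one edge, of sending a given transcript through round $j$ without having quit. The quitting rule ensures $S_j^\circ\le S_j$. A vertex that has quit sends $z_j$ on each edge with conditional density proportional to $S_j-S_j^\circ$.

By induction on $j$, the total density is exactly $S_j$. Indeed, the mass of the vertices that have quit, given the earlier transcript, is the integral of $S_j-S_j^\circ$ over $z_j$. Thus a vertex facing $S$ on its other edges presents exactly $S$. A second induction on the round shows that every subtree presents $S$. Each edge of the tree therefore has transcript law $SS$.

Let $\mathcal E$ be the event that $(1-\epsilon)\tilde S_j>S_j$ for some $j$. Stopping at the first such round gives $SS(\mathcal E)\le(1-\epsilon)\tilde SS(\mathcal E)$. Hence $\tilde SS(\mathcal E)\le\eta/\epsilon$. The probability of quitting is thus at most $(1+c)\sqrt\eta$, which is small. So the data seen by a vertex have, up to small total variation, their law under $Q_v$.

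**4. Choosing the spins.** Each vertex outputs $\hat\sigma$, the more probable value of $\sigma$ under $Q_v$ given $\mathcal F_{\ell-1}$. Put $\bar\sigma_j=Q_v(\sigma|\mathcal F_j)$. Differentiating Eq. (1) gives $|\partial_hX_0^v|\le\beta$ and
$$\partial_h^2X_0^v=\beta^2\sum_jm_j\,Q_v\big[(\bar\sigma_j-\bar\sigma_{j-1})^2\,\big|\,\mathcal F_0\big].$$
The density of $h$ is at most $1/\gamma$, and $m_\ell\ge1/2$. Averaging over $h$ shows that the mean conditional variance of $\sigma$ is at most $4/(\beta\gamma)$. So $Q_v(\hat\sigma\ne\sigma)\le2\gamma$, even conditionally on $d$.

The output literal $s'$ of an edge can thus be predicted, with error at most $2\gamma$, from its input and delayed output through step $\ell$. Passing to the edge weight of the delayed trial costs $o(1)$. Under that weight, the best predictor is a function $g(z,z')$ of the transcript. By Eq. (17), it has error at most $2\gamma$ plus a small term under both $Q_*$ and $Q_e$.

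Hence the literal chosen by the rule differs from $g$ with probability at most $4\gamma$ plus a small term. By the symmetry of $Q_e$, the rule violates a typical clause with probability at most
$$Q_e(\psi)+12\gamma+\text{small}.\tag{18}$$

**5. Comparison with the ground state.** Put $B_j=Q_v(X_j^v)-\alpha Q_e(X_j^e)$, so that $B_0=\mathcal P$. For $j\le\ell$, Eq. (1) gives
$$B_j-B_{j-1}=(F_j-F_{j-1})/m_j.$$
The variance bound in Lemma 2 gives $|B_j-B_0|\le Cm_j$. Use this up to level $\sqrt\delta$, and summation by parts with Lemma 3 above that level. It follows that $B_\ell-\mathcal P$ is small.

The remaining levels are $1-o(1)$. So $X_k-X_\ell$ equals, up to an error of mean $o(1)$, the logarithm of the conditional density of the final spins. The entropy of $d$ spins lies between $0$ and $d\log2$. Therefore
$$Q_v(X^v_k-X^v_\ell)\ge-c\log2-c\,Q_*(\log\nu(s|z_\ell))-o(1),$$
$$Q_e(X^e_k-X^e_\ell)\le-2\,Q_e(\log\nu(s|z_\ell))+o(1).$$
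The function $\log\nu(s|z_\ell)$ has bounded $L^2$ norm. By Eq. (17), these terms cancel in $B_k-B_\ell$ up to a small error. The same equation gives $B_k\le\beta\gamma-\beta\alpha Q_e(\psi)+\text{small}$. Hence
$$\mathcal P\le\beta\gamma+c\log2-\beta\alpha\,Q_e(\psi)+\text{small}.$$

On the other hand, Eq. (5) gives $\log2+\mathcal P\ge-\beta e-\beta\gamma$. Combining these bounds with Eq. (18), the energy per variable of the rule is at most
$$e+(2+12\alpha)\beta^{-1/2}+(1+c)\beta^{-1}\log2+\text{small}.$$
Choose $\beta$ large, then $\delta$ small, then $k$ large.

The rule has finite radius. The neighbourhoods of two uniform clauses of the formula converge to independent Poisson trees. The first two moments therefore show that the energy per variable of the rule converges in probability to its value on the tree. This proves Theorem 2. ∎

*Conclusion and discussion.*—For uniformly random Max-2SAT with $\alpha>1$, the percolation test cannot certify a finite-step solution. Every optimal finite-step solution with real fields passes the test, and none has the correct energy. In particular 1RSB is not exact at $\alpha=10$ or $20$, the densities simulated in Ref. [2].

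The ground-state energy can nevertheless be approached without long-range correlations. Given the formula, variables that are far apart are independent under the rule of Theorem 2. Approximating the rule by a finite table gives a linear-time algorithm for each fixed $\alpha$ and $\varepsilon$. We have not made the table explicit, and we claim no useful bound on its size. Nor does the theorem concern exact ground states.

The reflection requires Poisson degrees and unbiased signs, so that a vertex splits into two halves related by spin reversal. Vertex cover has no such symmetry, and local rules are strictly suboptimal for it at large degree [8,18]. It would be of interest to decide what happens at the mean degrees 5 and 10, where Ref. [2] found residual frustration.

**References**

[1] M. Mézard and G. Parisi, The cavity method at zero temperature, J. Stat. Phys. **111**, 1 (2003).

[2] J. Zhou, H. Ma and H. Zhou, Long-range frustration in $T=0$ first-step replica-symmetry-broken solutions of finite-connectivity spin glasses, arXiv:0706.0259.

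[3] H. Zhou, Long-range frustration in finite connectivity spin glasses, New J. Phys. **7**, 123 (2005).

[4] S. Franz and M. Leone, Replica bounds for optimization problems and diluted spin systems, J. Stat. Phys. **111**, 535 (2003).

[5] D. Panchenko and M. Talagrand, Bounds for diluted mean-fields spin glass models, arXiv:math/0405357, Theorem 4.

[6] D. Panchenko, The Mézard–Parisi formula, arXiv:2610.39545; The satisfiability threshold for random $K$-SAT and the zero-temperature Mézard–Parisi formula, arXiv:2611.35973, Theorem 2.2.

[7] Z. Bartha, N. Sun and Y. Zhang, Breaking of 1RSB in random regular MAX-NAE-SAT, FOCS (2019).

[8] V. Harangi, Improved replica bounds for the independence ratio of random regular graphs, J. Stat. Phys. (2023); E. Csóka and V. Harangi, The independence ratio of random regular graphs and the limits of factors of iid, arXiv:2612.51040.

[9] A. Auffinger, W.-K. Chen and Q. Zeng, The SK model is infinite step replica symmetry breaking at zero temperature, Comm. Pure Appl. Math. **73**, 921 (2020).

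[10] P. Lopatto, arXiv:2607.11756; H.-B. Chen, arXiv:2607.18032; Y. R. Pei, arXiv:2610.06480.

[11] A. Montanari, Optimization of the Sherrington–Kirkpatrick Hamiltonian, FOCS (2019).

[12] A. El Alaoui, A. Montanari and M. Sellke, arXiv:2111.06813; A. Chen, N. Huang and K. Marwaha, Local algorithms and the failure of log-depth quantum advantage on sparse random CSPs, preprint (2023).

[13] M. Bayati, D. Gamarnik and P. Tetali, Combinatorial approach to the interpolation method and scaling limits in sparse random graphs, Ann. Probab. **41**, 4080 (2013).

[14] J. Fröhlich, R. Israel, E. H. Lieb and B. Simon, Phase transitions and reflection positivity I, Commun. Math. Phys. **62**, 1 (1978).

[15] H.-B. Chen, V. Issa and J.-C. Mourrat, Free energy of non-convex multi-species spin glasses with centered Ising spins, preprint (2025).

[16] S. Kumar, A. J. Young, N. Macris and H. D. Pfister, Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels, IEEE Trans. Inf. Theory **60**, 7389 (2014).

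[17] Á. Backhausz and B. Szegedy, On large-girth regular graphs and random processes on trees, Random Struct. Algorithms **53**, 389 (2018).

[18] M. Rahman and B. Virág, Local algorithms for independent sets are half-optimal, Ann. Probab. **45**, 1543 (2017).
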